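# Exact convergence rates of band and half-region depths under bounded marginal densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the band depth and the half-region depth can be estimated, uniformly over all continuous functions, from $n$ independent curves. The curves lie in a Hölder ball of order $\alpha\in[1,2]$, and their one-dimensional marginal densities are uniformly bounded. For Lipschitz curves the minimax risk does not tend to zero. For $1<\alpha<2$ it has order $n^{-(1-1/\alpha)}$. For $\alpha=2$ it has order $n^{-1/2}(\log n)^{3/8}$, and it keeps this order when the curves are required to be straight lines. The sample depths attain these rates. We also construct one fixed distribution of straight lines, with bounded marginal densities, for which the uniform errors of both sample depths have exact order $n^{-1/2}(\log n)^{3/8}$.

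*AMS subject classifications:* 62G20, 62G05

*Keywords:* Band depth, Empirical process, Functional data, Half-region depth, Minimax rate, Uniform consistency

## 1. Introduction: rates for non-integrated depths

The band depth and the half-region depth of López-Pintado and Romo [11,12] measure the centrality of a function by comparing its whole graph with the graphs of random curves. Deepest functions and central regions are found by searching over many candidate functions. Their analysis therefore needs a uniform bound on the error of the sample depth.

Gijbels and Nagy [6] showed that such bounds are delicate. They gave counterexamples concerning the available consistency theorems, proposed an adjusted band depth, and found sufficient conditions for the uniform consistency of the half-region and infimal depths. Kuelbs and Zinn [9] studied the half-region depth of processes to which an independent vertical shift with a regular density has been added. For these they obtained the rate $n^{-1/2}$, uniformly over sets of functions that satisfy an entropy condition.

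We ask how far the consistency theory can be improved using two assumptions that are easy to interpret: smoothness of the curves, and a bound on the density of $X(t)$ for each $t$. For curves in a fixed ball of the relevant space, the answer is the same for both depths.

| Curves | Order of the minimax uniform error |
|---|---|
| Lipschitz | $1$ |
| Hölder of order $\alpha\in(1,2)$ | $n^{-(1-1/\alpha)}$ |
| Lipschitz derivative | $n^{-1/2}(\log n)^{3/8}$ |
| Straight lines | $n^{-1/2}(\log n)^{3/8}$ |

Thus smoothness beyond order two is of no help, and no estimator attains the rate $n^{-1/2}$ over any of these classes. We know of no earlier matching upper and lower bounds for these depths.

The last two rows are the main contribution. They belong to the critical case for empirical processes indexed by sets, in which the general entropy bounds of Han [8, Theorem 2.3 and Remark 2.4] leave an undetermined factor between $1$ and $\log n$. The classical critical example is that of lower layers under the uniform law on a square, where the factor is $(\log n)^{3/4}$; see Leighton and Shor [10] and Shor [13]. We borrow two ideas from that literature. One is to build a boundary adaptively over many scales [1,13]. The other is Talagrand's approximation of ellipsoids [14].

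In our problem the worst distribution must also be found. It consists of lines close to the tangents of a branching family of convex curves. A negative moment inequality for the amount by which a curve overshoots a barrier shows that no distribution is worse.

Section 2 fixes the notation. Section 3 contains the upper bounds, which follow from a Glivenko–Cantelli theorem for order intervals proved in the Appendix. In Section 4 we develop a method for lower bounds and apply it for $\alpha<2$. Straight lines are treated in Section 5. Section 6 compares the results with the case of a bounded joint density and with the infimal depth.

## 2. Preliminaries and notations

Write $\mathcal C$ for the space of continuous functions on $[0,1]$, with the uniform norm $\|\cdot\|$. Inequalities between functions are pointwise. The curves $X,X_1,X_2,\dots$ are independent with law $P$, and $P_n$ is the empirical measure of $X_1,\dots,X_n$.

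Fix an integer $J\ge2$. The band depth and the half-region depth of $x\in\mathcal C$ are
$$
BD(x;P)=\frac1{J-1}\sum_{j=2}^J \Pr\Big(\min_{i\le j}X_i\le x\le\max_{i\le j}X_i\Big),\qquad
HD(x;P)=\min\{P(X\le x),P(X\ge x)\}.
$$
The letter $D$ stands for either depth, and $D(\cdot\,;P_n)$ is its sample version. The U-statistic version of $BD$ differs from $BD(\cdot\,;P_n)$ by at most $J^2/n$, so our results apply to it too.

Fix $L\ge4$ and $M\ge2$. These numerical restrictions only leave room for the examples. Let $\mathcal X_1$ be the set of $L$-Lipschitz functions bounded in absolute value by $L$. For $1<\alpha\le2$, let $\mathcal X_\alpha$ consist of the differentiable $x\in\mathcal X_1$ with $|x'(s)-x'(t)|\le L|s-t|^{\alpha-1}$.

Let $\mathcal P_\alpha$ be the set of laws on $\mathcal X_\alpha$ under which every $X(t)$ has a density bounded by $M$. Let $\mathcal P_{\rm lin}\subset\mathcal P_2$ consist of those concentrated on affine functions. Put
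$$
r_n(\alpha)=n^{-(1-1/\alpha)}\quad(1\le\alpha<2),\qquad r_n(2)=n^{-1/2}(\log n)^{3/8}.
$$

Our upper bounds are uniform over $\mathcal C$. The lower bounds already hold on the compact set $\mathcal E$ of $2$-Lipschitz functions with values in $[0,1]$. We therefore define
$$
R_n(\mathcal P)=\inf_T\ \sup_{P\in\mathcal P}\ \mathbb E\sup_{x\in\mathcal E}|T(x)-D(x;P)|,
$$
where $T$ ranges over all estimators based on $X_1,\dots,X_n$.

An *order interval* is a set $\{y\in\mathcal C:\ell\le y\le u\}$, where $\ell,u:[0,1]\to[-\infty,\infty]$ are arbitrary. Such a set is closed. Write
$$
\Delta(P,P')=\sup\{|P(A)-P'(A)|:\ A\text{ an order interval}\}.
$$
Let $\lambda$ be the law of a constant function whose value is uniform on $[2,3]$. Its curves lie strictly above every member of $\mathcal E$.

The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $\alpha,L,M,J$. The uniform errors of the sample depths are universally measurable, being suprema of Borel functions over Polish spaces. Other expectations of suprema are outer expectations where necessary.

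## 3. Upper bounds for the sample depths

Both depths can be compared with probabilities of order intervals.

**Lemma 1.**

(i) *For all laws $P,P'$ and all $x\in\mathcal C$, we have $|D(x;P)-D(x;P')|\le J\Delta(P,P')$.*

(ii) *Let $0<\theta\le1/2$, $P=\theta Q+(1-\theta)R$ and $P'=\theta Q'+(1-\theta)R'$, where $R,R'$ are concentrated on curves strictly above $x$. Then*
$$
|D(x;P)-D(x;P')|\ge c\theta\,|Q(X\le x)-Q'(X\le x)|-C\theta^2\Delta(Q,Q').
$$

*Proof.* For $HD$, part (i) is immediate, and (ii) follows from $HD(x;P)=\theta Q(X\le x)$.

For $BD$, fix $y_2,\dots,y_j$. The band of $y_1,\dots,y_j$ contains $x$ exactly when $y_1\ge x$ on $\{\max_{i\ge2}y_i<x\}$ and $y_1\le x$ on $\{\min_{i\ge2}y_i>x\}$. These conditions on $y_1$ define an order interval. Replacing $P$ by $P'$ one coordinate at a time proves (i).

In (ii), the $j$th band probability under $P$ equals
$$
\sum_{k=1}^j\binom jk\theta^k(1-\theta)^{j-k}\beta_{jk}(Q).
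$$
Here $\beta_{jk}(Q)$ is the band probability for $k$ curves from $Q$ and $j-k$ curves strictly above $x$. It does not depend on $R$. We have $\beta_{j1}(Q)=Q(X\le x)$, and the preceding argument gives $|\beta_{jk}(Q)-\beta_{jk}(Q')|\le k\Delta(Q,Q')$. Sum over $j$ and separate the terms with $k=1$. ∎

**Theorem 1.**

(i) *If $X$ is almost surely continuously differentiable and has marginal densities bounded uniformly in $t$, then $\Delta(P_n,P)\to0$ almost surely.*

(ii) *For $1\le\alpha\le2$ and $n\ge2$,*
$$
\sup_{P\in\mathcal P_\alpha}\mathbb E\,\Delta(P_n,P)\le Cr_n(\alpha).
$$

*Both statements also hold with $\sup_{x\in\mathcal C}|D(x;P_n)-D(x;P)|$ in place of $\Delta(P_n,P)$.*

The last assertion follows from Lemma 1(i). The rest is proved in the Appendix.

## 4. Lower bounds for curves of limited smoothness

We use a variant of Assouad's hypercube method [3]. The function at which the depth is evaluated may be built adaptively, so that early choices determine which parts of the distribution matter later.

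**Definition 1.** A *switching system* consists of a finite set $\mathcal V$, laws $\mu_v$ on $\mathcal C$ and weights $p_v>0$ for $v\in\mathcal V$, and, for each $s\in\{\pm1\}^{\mathcal V}$, a function $g_s\in\mathcal E$ and a set $\mathcal A(s)\subset\mathcal V$ of *active* indices. We require:

- **(S1)** If $v\notin\mathcal A(s)$, changing $s_v$ changes neither $g_s$ nor $\mathcal A(s)$.
- **(S2)** If $v\in\mathcal A(s)$, then $\mu_v(X\le g_s)$ equals $1$ when $s_v=1$ and $0$ when $s_v=-1$.

With $s$ uniformly distributed, put
$$
\mu=\sum_vp_v\mu_v,\qquad \Gamma=\mathbb E\sum_{v\in\mathcal A(s)}\sqrt{p_v}.
$$

By (S1), the event $\{v\in\mathcal A(s)\}$ does not depend on $s_v$. Pairing sign vectors that differ only at $v$ gives $\mathbb E[s_v\mu_v(X\le g_s)]=\frac12\Pr(v\in\mathcal A(s))$.

Now suppose that integrable variables $\xi_v$ are independent and symmetric, conditionally on some $\sigma$-field. Let $s_v$ be the sign of $\xi_v$, with zeros resolved by independent fair coins. Then $s$ is uniform and independent of $(|\xi_v|)_v$. Hence
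$$
\mathbb E\sum_v\xi_v\,\mu_v(X\le g_s)=\frac12\sum_v\mathbb E|\xi_v|\,\Pr(v\in\mathcal A(s)).\tag{1}
$$

**Lemma 2.** *Let $1\le\alpha\le2$ and $n\ge2$. Suppose that, in a switching system, $\mu$ is concentrated on $\mathcal X_\alpha$, has mass at most $1/2$, and has marginal densities at most $1/2$. Suppose also that $np_v\ge1$ for all $v$, and that $\Gamma\ge c_0\sqrt n\,r_n(\alpha)$ with $c_0>0$. Then $R_n(\mathcal P_\alpha)\ge cr_n(\alpha)$, where $c$ may depend on $c_0$. If $\alpha=2$ and $\mu$ is concentrated on affine functions, the same bound holds for $R_n(\mathcal P_{\rm lin})$.*

*Proof.* Put $\eta_v=1/(2\sqrt{np_v})\le1/2$. For $\sigma\in\{\pm1\}^{\mathcal V}$, draw a label equal to $(v,\pm)$ with probability $p_v(1\pm\sigma_v\eta_v)$, and equal to $0$ with probability $1-2\sum_vp_v$. Draw a curve from $\mu_v$ if the label is $(v,+)$, and from $\lambda$ otherwise. Call its law $Q_\sigma$. For $0<\theta\le1/2$, both $Q_\sigma$ and $P_\sigma=\theta Q_\sigma+(1-\theta)\lambda$ belong to the class in question.

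Let $\sigma$ be uniform and generate $n$ labelled observations. Given the labels, the $\sigma_v$ are independent, and the curves carry no further information about them. Let $\sigma'$ be a conditionally independent draw from this posterior distribution.

With the other coordinates fixed, the Hellinger affinity between the laws of one label under $\sigma_v=1$ and under $\sigma_v=-1$ is
$$
1-2p_v+2p_v\sqrt{1-\eta_v^2}\ge1-\frac1{2n}.
$$
For $n$ labels it is at least $1/2$. The average error of any test is at least a quarter of the squared affinity, so $\Pr(\sigma_v\ne\sigma_v')\ge1/16$.

The variables $\xi_v=p_v\eta_v(\sigma_v-\sigma'_v)$ are independent and symmetric given the labels, and $\mathbb E|\xi_v|\ge\sqrt{p_v/n}/16$. By (1),
$$
\mathbb E\big[Q_\sigma(X\le g_s)-Q_{\sigma'}(X\le g_s)\big]\ge\frac{\Gamma}{32\sqrt n}\ge cr_n(\alpha).
$$
The sample has the same joint law with $\sigma'$ as with $\sigma$. The triangle inequality through its empirical measure and Theorem 1(ii) therefore give $\mathbb E\Delta(Q_\sigma,Q_{\sigma'})\le Cr_n(\alpha)$.

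Replace each curve independently, with probability $1-\theta$, by a draw from $\lambda$. This produces a sample from $P_\sigma$. If $T$ is computed from that sample, then $(\sigma,T)$ and $(\sigma',T)$ have the same law. By Lemma 1(ii), twice the maximal risk of $T$ is at least
$$
\mathbb E|D(g_s;P_\sigma)-D(g_s;P_{\sigma'})|\ge(c\theta-C\theta^2)\,r_n(\alpha).
$$
Take $\theta$ to be a sufficiently small constant. ∎

**Theorem 2.** *For $1\le\alpha<2$ and all sufficiently large $n$,*
$$
c\,n^{-(1-1/\alpha)}\le R_n(\mathcal P_\alpha)\le C\,n^{-(1-1/\alpha)}.
$$

*Proof.* The upper bound is Theorem 1. For the lower bound, divide $[0,1]$ into $m=\lfloor(n/4)^{1/\alpha}/3\rfloor$ equal intervals $I_v$, with middle thirds $H_v$. Put $b=(3m)^{-\alpha}$ and $p_v=b/4$. Let $\mu_v$ be the law of
$$
X(t)=V-|t-U|^\alpha,
$$
where $U$ and $V$ are independent and uniform on $H_v$ and $(0,b)$, respectively. These curves belong to $\mathcal X_\alpha$.

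Make every index active and set
$$
g_s(t)=\sum_{v:\,s_v=1}\big(b-\operatorname{dist}(t,H_v)^\alpha\big)_+.
$$
The $v$th summand is supported in $I_v$. If $s_v=1$, then $X\le g_s$. Otherwise $X(U)>0=g_s(U)$. So this is a switching system.

For any $t$ and $y$, the set $\{u:0<y+|t-u|^\alpha<b\}$ has Lebesgue measure at most $2b^{1/\alpha}$. The marginal densities of $\mu$ are therefore at most
$$
\frac b4\cdot\frac{3m}{b}\cdot2b^{1/\alpha}=\frac12.
$$
Also $\sum_vp_v\le1/12$, $np_v\ge1$, and $\Gamma\ge m/\sqrt n\ge c\sqrt n\,r_n(\alpha)$. Lemma 2 applies. ∎

## 5. Lower bounds for straight lines

At $\alpha=2$ the preceding construction gives only $n^{-1/2}$. We now make about $\log n$ scales contribute together, while keeping the marginal densities bounded.

### 5.1. A branching family of convex curves

**Lemma 3.** *For every sufficiently large integer $K$ there is a switching system whose curves are affine, with $\|X\|\le3$ and $|X'|\le2$, whose functions satisfy $g_s\le3/4$, and which has the following properties.*

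(a) $\min_vp_v\ge2^{-33K}$ *and* $\sum_vp_v\le K^{-2}$.

(b) $\Gamma\ge cK^{3/8}$.

(c) *For all $t$ outside a countable set, the marginal of $\mu$ at $t$ has a density $f$ satisfying*
$$
f(y)\le\frac1{4K}+\frac14\,\mathbf 1\{|y-t^2/2|\le2K^{-2}\}.
$$

*Proof.* Put $a=1/(8\sqrt K)$.

*Step 1: intervals and bumps.* The children of $(0,1)$ are the intervals $(2^{-l-1},2^{-l})$, $l\ge1$, and their reflections about $1/2$. Define the children of any open interval by scaling. The length of a child equals its distance from the boundary of its parent, and is at most a quarter of the parent's length.

Generation $0$ consists of the $K$ intervals $((i-1)/K,i/K)$. Generation $k+1$ consists of the children of the intervals of generation $k$. Every $t$ outside a countable set lies in exactly one interval $I_k(t)$ of each generation.

Let $\varphi$ be the $C^1$ function with $\varphi(0)=\varphi'(0)=0$, with $\varphi''=-1$ on $(1/4,3/4)$, and with $\varphi''=1$ on $(0,1/4)\cup(3/4,1)$. For $I=(t_0,t_0+\delta)$, put $\varphi_I(t)=\delta^2\varphi((t-t_0)/\delta)$ on $I$ and $\varphi_I=0$ elsewhere. Then $\varphi_I$ is $C^1$, and $\varphi_I''$ is a constant $\pm1$ on each child of $I$. On $I$,
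$$
\tfrac14\operatorname{dist}(t,\partial I)^2\le\varphi_I(t)\le\tfrac1{16}\delta^2,
$$
and $\varphi_I\ge\delta^2/32$ on the middle half of $I$. Summing over the intervals of the construction contained in $I$ gives
$$
\sum_{I'\subseteq I}\varphi_{I'}\le\frac{|I|^2}{15},\qquad\sum_{I'\subsetneq I}\varphi_{I'}\le\frac{|I|^2}{240}.\tag{2}
$$

*Step 2: the system.* A *node* of generation $k$ is a pair $v=(I,\omega)$, where $I$ has generation $k$ and $\omega=(\omega_0,\dots,\omega_{k-1})\in\{\pm1\}^k$. Let $I_0\supset\dots\supset I_k=I$ be the chain of intervals leading to $I$. The ancestors of $v$ are $v_j=(I_j,(\omega_0,\dots,\omega_{j-1}))$ for $j<k$. Write $I_v=I$, $\delta_v=|I|$, and
$$
q_v(t)=\frac{t^2}2+a\sum_{j<k}\omega_j\varphi_{I_j}(t),\qquad t\in I_v.
$$
This is a quadratic polynomial on $I_v$. We extend it as a polynomial and call its second derivative $\kappa_v$.

Let $\mathcal V$ consist of the nodes $v$ of generation less than $K$ such that $\delta_v\ge2^{-16K}$, and such that $|\kappa_w-1|\le1/4$ for $w=v$ and for all ancestors $w$ of $v$. This set is finite and contains the ancestors of its members. From now on, nodes are members of $\mathcal V$.

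Given $s$, call $v=(I,\omega)$ active if $\omega_j=s_{v_j}$ for every ancestor $v_j$. Each interval carries at most one active node. Put
$$
g_s(t)=\frac{t^2}2+a\sum_{v\in\mathcal A(s)}s_v\varphi_{I_v}(t),
$$
and let $g_s^k$ be the same expression with the sum restricted to generations less than $k$. Descendants of inactive nodes are inactive, so (S1) holds. If $v$ is active and has generation $k$, then $g_s^k=q_v$ on $I_v$.

The active nodes whose intervals contain a given point form a chain. For almost every point, $g_s''$ there equals $\kappa_v\pm a$, where $v$ is the last node of the chain. The same reasoning applies to the partial sums. Thus $g_s$ and all $g_s^k$ have second derivatives in $[1/2,3/2]$ almost everywhere. They vanish at $0$ with their first derivatives, so their values lie in $[0,3/4]$ and their slopes in $[0,3/2]$.

Let $U$ be uniform on the central quarter of $I_v$. Independently, let $V$ be uniform on $[0,b_v]$, where $b_v=a\delta_v^2/64$. Define $\mu_v$ as the law of the line
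$$
X(t)=q_v(U)+q_v'(U)(t-U)+V=q_v(t)-\frac{\kappa_v}2(t-U)^2+V.\tag{3}
$$
Every node is active for some $s$, so the bounds above give $\|X\|\le3$ and $|X'|\le2$. Finally, set
$$
p_v=\frac{\gamma\sqrt a}{K}\,\delta_v^2,
$$
where the absolute constant $\gamma\in(0,1/2]$ is chosen in Step 6.

For large $K$ we have $p_v\ge2^{-33K}$. The intervals of generation $k$ have total length one and individual lengths at most $4^{-k}/K$. Hence $\sum_vp_v\le\gamma K^{-2}\sum_k2^k4^{-k}\le K^{-2}$. This proves (a).

*Step 3: verification of (S2).* Let $v$ be active. By (2) and (3), on $I_v$,
$$
g_s(t)-X(t)=\frac{\kappa_v}2(t-U)^2+as_v\varphi_{I_v}(t)-V+e(t),\qquad |e(t)|\le\frac{a\delta_v^2}{240}.
$$
If $s_v=-1$, this is negative at $t=U$.

Suppose $s_v=1$, and note that $V+|e|<a\delta_v^2/32$. On the middle half of $I_v$, the second term is at least $a\delta_v^2/32$. On the rest of $I_v$ we have $|t-U|\ge\delta_v/8$, so the first term is at least $\delta_v^2/256\ge a\delta_v^2/32$. Hence $X\le g_s$ on $I_v$.

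At the endpoints of $I_v$ we have $g_s'=q_v'$. The convex function $g_s-X$ therefore has negative slope at the left endpoint and positive slope at the right endpoint. It follows that $X\le g_s$ on all of $[0,1]$.

*Step 4: proof of (b).* Let $t$ be uniform on $[0,1]$ and independent of $s$. The ratio $|I_{k+1}(t)|/|I_k(t)|$ equals $2^{-l-1}$ with probability $2^{-l}$, for $l\ge1$. Thus
$$
\mathbb E\log_2\big(1/|I_{K-1}(t)|\big)=\log_2K+3(K-1)\le4K.
$$
By Markov's inequality, $|I_{K-1}(t)|<2^{-16K}$ has probability at most $1/4$.

Given $t$, follow the active nodes over $t$. Each step reads a new coordinate of $s$, so $\kappa_v-1$ performs a symmetric random walk with steps $\pm a$ until the chain stops. By Kolmogorov's inequality, it leaves $[-1/4,1/4]$ within $K$ steps with probability at most $16a^2K=1/4$.

With probability at least $1/2$, there are therefore $K$ active nodes over $t$. Consequently $\mathbb E\sum_{v\in\mathcal A(s)}\delta_v\ge K/2$, and
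$$
\Gamma\ge\frac K2\Big(\frac{\gamma\sqrt a}K\Big)^{1/2}=cK^{3/8}.
$$

*Step 5: reduction of (c) to the nodes over $t$.* Fix $t$ outside the countable exceptional set, and fix $y$. Let $f_v$ be the density of (3) at time $t$, taken to be zero outside the range of $X(t)$. For a node $w$ with $t\in I_w$, put
$$
z_w=q_w(t)-y,\qquad\Theta_w=\Big(1+\frac{|z_w|}{a\delta_w^2}\Big)^{-1/2}\mathbf 1\{|z_w|\le\delta_w^2\}.
$$
We claim that
$$
f(y)=\sum_vp_vf_v(y)\le\frac{C\gamma}K\Big(1+\sum_{w:\,t\in I_w}\Theta_w\Big).\tag{4}
$$

First let $t\in I_w$. Then
$$
f_w(y)=b_w^{-1}\Pr\big(z_w\le\kappa_w(t-U)^2/2\le z_w+b_w\big).
$$
This vanishes unless $|z_w|\le\delta_w^2$. The values of $U$ satisfying the two inequalities form a set of measure at most $Cb_w/\sqrt{|z_w|+b_w}$, and $U$ has density $4/\delta_w$. Hence $p_wf_w(y)\le C\gamma\Theta_w/K$.

Next let $t\notin I_v$, and let $d_v\ge3\delta_v/8$ be the distance from $t$ to the central quarter of $I_v$. On that quarter, $u\mapsto\kappa_v(t-u)^2/2$ is monotone, with derivative at least $d_v/2$ in absolute value. Conditioning on $V$ gives
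$$
p_vf_v(y)\le\frac{8\gamma\sqrt a}K\,\frac{\delta_v}{d_v}.\tag{5}
$$

Call such a node *visible* if $y$ lies in the range of $X(t)$. Moving the point of tangency from $U$ towards $t$ by $\delta_v/4$ keeps it in $I_v$, and raises the value of the tangent at $t$ by at least $\kappa_v\delta_v^2/32\ge b_v$. So if $v$ is visible, the tangent to $q_v$ at some point of $I_v$ passes through $(t,y)$.

For each string $\omega\in\{\pm1\}^k$ there are at most two visible nodes $(I,\omega)$. To see this, choose $s$ equal to $\omega_j$ on all nodes of generation $j$, for each $j<k$. All nodes $(I,\omega)$ are then active, and their parabolas are disjoint pieces of the single strictly convex function $g_s^k$. At most two tangents of this function pass through $(t,y)$.

Assign each visible node $v$, of generation $k$, to its last ancestor $w$ with $t\in I_w$. Let $j$ be the generation of $w$. The visible nodes without such an ancestor form one further group, for which we put $j=-1$. In both cases,
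$$
\delta_v/d_v\le C4^{-(k-j)}.
$$
For $k=j+1$ this follows from $d_v\ge3\delta_v/8$. For $k\ge j+2$, consider the intervals $I'\supset I''\supseteq I_v$ of generations $j+1$ and $j+2$. Since $t\notin I'$, we have $d_v\ge\operatorname{dist}(I'',\partial I')=|I''|\ge4^{k-j-2}\delta_v$.

Each group contains at most $2\cdot2^{k-j}$ nodes of generation $k$. By (5), its total contribution to $f(y)$ is at most $C\gamma\sqrt a/K$.

Suppose that the group assigned to $w$ is nonempty. Then, for a function $g_s^k$ as above with $w$ active, the tangent at some point of $I_w$ passes through $(t,y)$. Thus $|g_s^k(t)-y|\le\frac34\delta_w^2$, and (2) gives $|z_w|\le\delta_w^2$. Hence $\Theta_w\ge\sqrt{a/2}$, and the group contributes at most $C\gamma\Theta_w/K$. This proves (4).

*Step 6: separation of the branches.* Write $\delta_l=|I_l(t)|$. Consider two nodes $w,w'$ with interval $I_j(t)$ whose strings first differ at place $l<j$. Since $\operatorname{dist}(t,\partial I_l(t))\ge\delta_{l+1}$, Step 1 gives
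$$
|q_w(t)-q_{w'}(t)|\ge2a\delta_{l+1}^2\Big(\frac14-\frac1{15}\Big)\ge\frac13\,16^{\,j-l-1}a\delta_j^2.
$$
For each integer $i\ge0$, the strings of the nodes with $|z_w|<16^ia\delta_j^2/6$ can therefore differ only in their last $i$ places. There are at most $2^i$ such nodes. It follows that
$$
\sum_{w:\,I_w=I_j(t)}\Theta_w\le C\sum_{i\ge0}2^i4^{-i}\le C.
$$

The sum in (4) is thus at most $CK$. It vanishes unless $|y-t^2/2|\le2K^{-2}$, because $\delta_w\le1/K$ and $|q_w(t)-t^2/2|\le K^{-2}$ by (2). The constants in Steps 5 and 6 are absolute and independent of $\gamma$. A sufficiently small $\gamma$ gives (c). ∎

### 5.2. The exact rate

A constant bound on the marginal densities extends from a dense set of times to all times. Indeed, continuity of the curves makes the marginals weakly continuous in $t$, and such a bound is preserved under weak limits. We use this in both proofs below.

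**Theorem 3.** *For every class $\mathcal P$ with $\mathcal P_{\rm lin}\subset\mathcal P\subset\mathcal P_2$, and all sufficiently large $n$,*
$$
c\,\frac{(\log n)^{3/8}}{\sqrt n}\le R_n(\mathcal P)\le\sup_{P\in\mathcal P}\mathbb E\sup_{x\in\mathcal C}|D(x;P_n)-D(x;P)|\le C\,\frac{(\log n)^{3/8}}{\sqrt n}.
$$

*Proof.* Apply Lemma 2 to the system of Lemma 3 with $K=\lfloor(\log_2n)/33\rfloor$. The upper bound is Theorem 1. ∎

The unfavourable laws in Theorem 3 depend on $n$. For the sample depths, one law serves for all large $n$.

**Theorem 4.** *For each $J\ge2$ there is $P\in\mathcal P_{\rm lin}$ such that, for both $D=BD$ and $D=HD$, with probability tending to one,*
$$
c\,\frac{(\log n)^{3/8}}{\sqrt n}\le\sup_{x\in\mathcal E}|D(x;P_n)-D(x;P)|\le\sup_{x\in\mathcal C}|D(x;P_n)-D(x;P)|\le C\,\frac{(\log n)^{3/8}}{\sqrt n}.
$$

*Proof.* Let $K$ range over all sufficiently large powers of two. Shift the lines and the functions $g_s$ of the $K$th system upwards by $1/K$, and denote its measure by $\mu^{(K)}$. The shifted lines belong to $\mathcal X_2$, and the shifted functions belong to $\mathcal E$.

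The strips $|y-t^2/2-1/K|\le2K^{-2}$ are disjoint. By Lemma 3, $\sum_K\mu^{(K)}$ has mass less than one and marginal densities at most $1/2$. Complete it by a multiple of $\lambda$ to a law $Q\in\mathcal P_{\rm lin}$.

Take a sample of large size $N$ from $Q$, recording the component from which each curve is drawn. Choose the power of two $K$ with $33K\le\log_2N<66K$. Let $e_1,\dots,e_N$ be independent random signs. For a node $v$ of the $K$th system, let $\xi_v$ be the sum of the $e_i$ over the observations drawn from that node.

We have $\mathbb E\xi_v^2=Np_v\ge1$ and $\mathbb E\xi_v^4\le4(Np_v)^2$. Hölder's inequality gives $\mathbb E|\xi_v|\ge\frac12\sqrt{Np_v}$. Let $s$ be the sign vector used in (1), and condition first on the components and signs. Observations from outside the $K$th system contribute zero in expectation, so (1) gives
$$
\mathbb E\sum_{i=1}^Ne_i\mathbf 1\{X_i\le g_s\}\ge\tfrac14\sqrt N\,\Gamma.
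$$
Centering the indicators changes this expectation by at most $\mathbb E|\sum_ie_i|\le\sqrt N$. By symmetrization,
$$
\mathbb E\sup_{x\in\mathcal E}|Q_N(X\le x)-Q(X\le x)|\ge\frac{\Gamma/4-1}{2\sqrt N}\ge cr_N(2).\tag{6}
$$

Now put $P=\theta Q+(1-\theta)\lambda$. In a sample of size $n$ from $P$, let $N$ count the draws from $Q$. The event $|N-\theta n|\le\sqrt n$ has probability at least $3/4$. On this event, for large $n$, $P_n$ is within $n^{-1/2}$ in the distance $\Delta$ of $\theta Q_N+(1-\theta)\lambda_{n-N}$, where $\lambda_{n-N}$ is the empirical measure of the other draws.

For such $N$, Lemma 1, Theorem 1(ii) and (6) yield
$$
\mathbb E\Big[\sup_{x\in\mathcal E}|D(x;P_n)-D(x;P)|\ \Big|\ N\Big]\ge(c\theta-C\theta^2)\,r_N(2)-Jn^{-1/2}.
$$
Fix $\theta$ small enough for both depths. For large $n$, the unconditional expectation is then at least $cr_n(2)$. Theorem 1 supplies the upper bound in expectation.

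By Lemma 1(i), changing one observation changes either supremum in the theorem by at most $J/n$. By the Efron–Stein inequality, their variances are at most $J^2/n=o(r_n(2)^2)$. Chebyshev's inequality completes the proof. ∎

## 6. Discussion

For the law in Theorem 4, the uniform norm of $\sqrt n\,(D(\cdot\,;P_n)-D(\cdot\,;P))$ over the compact set $\mathcal E$ tends to infinity in probability. A uniform central limit theorem therefore cannot follow from bounded marginal densities and smoothness alone, even for curves in a two-dimensional space.

A bounded joint density changes the answer for lines. Order intervals correspond to convex sets of intercepts and slopes. If that pair has bounded support and a bounded density, the classical bracketing bounds for planar convex sets [5] give $\mathbb E\Delta(P_n,P)=O(n^{-1/2})$. By Lemma 1, both sample depths then converge at this rate.

The infimal depth $\inf_t\min\{P(X(t)\le x(t)),P(X(t)\ge x(t))\}$, the third type of depth considered in [6], also behaves differently. For $P\in\mathcal P_1$, a grid of mesh $\varepsilon$ in $(t,y)$ covers the sets $\{X(t)\le y\}$ by $O(\varepsilon^{-2})$ brackets of probability $O(\varepsilon)$. The same holds for the sets $\{X(t)\ge y\}$. The bracketing maximal inequality [15, Theorem 2.14.2] then gives an expected uniform error $O(n^{-1/2})$. On the same class, Theorem 2 shows that the minimax risks of the other two depths stay bounded away from zero.

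## Appendix. Proof of Theorem 1

For a function $u$, put $h_u(X)=\sup_t(X(t)-u(t))$. On curves bounded by $L$, every order interval has the form $\{h\le0\}$, where
$$
h(X)=\max\{h_u(X),\,h_{-\ell}(-X)\}\tag{7}
$$
and, after truncation, $u$ and $-\ell$ take values in $[-L-1,L]$. All barriers $u$ below take values in this interval.

### A.1. Regularization of a barrier

For $\kappa\ge L$, let $\mathcal Y_\kappa$ consist of the functions $X$ with $|X'|\le L$ and with $X'$ $\kappa$-Lipschitz. Let $\bar u$ be the supremum of all $L$-Lipschitz functions $Z\le u$ for which $Z(t)+\kappa t^2/2$ is convex. Then $\bar u$ is itself such a function, and $-L-1\le\bar u\le L$. Let $\mathcal H$ be the set of functions $G$ on $[0,1]$ with $|G|,|G'|\le1$ and with $G'$ $1$-Lipschitz.

**Lemma A.1.** *Fix $\kappa\ge L$.*

(a) *On $\mathcal Y_\kappa$ we have $h_u=h_{\bar u}$.*

(b) *There are functions $G_u\in\mathcal H$ and a map $\Phi:\mathcal C^2\to\mathbb R$ such that $h_u=\Phi(G_u,\cdot)$ on $\mathcal Y_\kappa$ and*
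$$
|\Phi(G,X)-\Phi(\tilde G,\tilde X)|\le16\kappa\|G-\tilde G\|+\|X-\tilde X\|.
$$

(c) *For each $u$ and $0<\varepsilon\le1$, there is a set $S\subset[0,1]$ of at most $C\sqrt{\kappa/\varepsilon}$ points such that $0\le h_u(X)-\max_S(X-\bar u)\le\varepsilon$ on $\mathcal Y_\kappa$.*

*Proof.* (a) The function $X-h_u(X)$ is admissible in the definition of $\bar u$, so $h_{\bar u}(X)\le h_u(X)$. The reverse inequality follows from $\bar u\le u$.

(b) For $f\in\mathcal C$ and $s\in[-\kappa,3\kappa]$, put $f^\circ(s)=\max_{t\in[0,1]}\{st-f(t)-\kappa t^2\}$. If $X\in\mathcal Y_\kappa$, then $X(t)+\kappa t^2$ is convex with slopes in $[-\kappa,3\kappa]$. Convex duality gives $X(t)=\max_s\{st-\kappa t^2-X^\circ(s)\}$. Exchanging the two maxima,
$$
h_{\bar u}(X)=\max_s\{\bar u^\circ(s)-X^\circ(s)\}.
$$
Since $\bar u(t)+\kappa t^2$ is $\kappa$-strongly convex, $\bar u^\circ$ has a $\kappa^{-1}$-Lipschitz derivative with values in $[0,1]$. Also $|\bar u^\circ|\le6\kappa$. We may therefore take
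$$
G_u(\tau)=\frac{\bar u^\circ(4\kappa\tau-\kappa)}{16\kappa},\qquad
\Phi(G,X)=\max_{\tau\in[0,1]}\{16\kappa G(\tau)-X^\circ(4\kappa\tau-\kappa)\}.
$$

(c) The slope of the convex function $w(t)=\bar u(t)+\kappa t^2/2$ increases by at most $3\kappa$. Partition $[0,1]$ into at most $C\sqrt{\kappa/\varepsilon}$ intervals of length at most $\sqrt{\varepsilon/\kappa}$, inside each of which the slope varies by at most $\sqrt{\kappa\varepsilon}$. On each interval, $w$ is within $\varepsilon$ of its chord, while $X(t)+\kappa t^2/2$ lies below its own chord. Take $S$ to be the set of endpoints. ∎

Let $1<\alpha\le2$ and $X\in\mathcal X_\alpha$. Extend $X$ by its tangents at $0$ and $1$, and average it over windows of half-width $\tau=\varepsilon^{1/\alpha}\le1$. The result is within $L\varepsilon$ of $X$ and belongs to $\mathcal Y_\kappa$, with
$$
\kappa=L\varepsilon^{1-2/\alpha}.\tag{8}
$$
By Lemma A.1(c), the inequality $|h_u(X)|\le\varepsilon$ forces $|X(t)-\bar u(t)|\le C\varepsilon$ at one of at most $C\varepsilon^{-1/\alpha}$ fixed times. Hence, for $P\in\mathcal P_\alpha$ and every $h$ in (7),
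$$
P(|h|\le\varepsilon)\le C\varepsilon^{1-1/\alpha}.\tag{9}
$$
For $\varepsilon>1$ this is trivial.

### A.2. A negative moment inequality

For $\alpha=2$, the next lemma shows that positive overshoots cannot attain the bound (9) at many scales at once. Its proof combines an occupation argument, in the spirit of Bulinskaya [4], with a maximal function form of Glaeser's inequality [7].

**Lemma A.2.** *For $P\in\mathcal P_2$ and every $h$ in (7), we have $\mathbb E[h(X)^{-1/2};\,h(X)>0]\le C$.*

*Proof.* It suffices to treat $h=h_u$. Take $\kappa=L$ and put $\psi=X-\bar u$, so that $h=\max\psi$.

Let $\nu$ be the second derivative measure of $\bar u(t)+Lt^2/2$ on $(0,1)$, plus $2L$ times Lebesgue measure on $(0,1)$. It is nonrandom and has mass at most $5L$. At points of differentiability $t<s$, we have $|\psi'(s)-\psi'(t)|\le\nu([t,s])$. Put
$$
W(t)=\sup_{r>0}\nu([t,t+r])/r.
$$
By the Hardy–Littlewood inequality, $\{W>z\}$ has Lebesgue measure at most $C/z$. Thus $\int_0^1\sqrt W\le C$.

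On the event $\psi(0)>0$ we have $h^{-1/2}\le\psi(0)^{-1/2}$. This event contributes at most $1+2M$ to the expectation. The same holds for the event $\psi(1)>0$.

Consider the event $B_\varepsilon=\{\psi(0)\le0,\ \psi(1)\le0,\ h>\varepsilon\}$. Suppose that $\psi(t)>0$, $\psi'(t)=p>0$ and $W(t)<\infty$. Then
$$
\psi(t+r)\ge\psi(t)+pr-W(t)r^2/2,\qquad0\le r\le1-t.
$$
The right side is positive for $r\le p/W(t)$. Since $\psi(1)\le0$, it follows that $p/W(t)<1-t$. Taking $r=p/W(t)$ gives $p\le\sqrt{2hW(t)}$.

On $B_\varepsilon$ the function $\psi$ rises from $0$ to $\varepsilon$, so
$$
\varepsilon\le\int_0^1\mathbf 1\{0<\psi<\varepsilon\}\,(\psi')_+\,dt\le\sqrt{2h}\int_0^1\mathbf 1\{0<\psi<\varepsilon\}\sqrt W\,dt.
$$
Divide by $\varepsilon\sqrt h$ and take expectations. The density bound gives $\mathbb E[h^{-1/2};B_\varepsilon]\le\sqrt2\,M\int_0^1\sqrt W$. Let $\varepsilon\downarrow0$. ∎

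### A.3. Approximation with square-summable errors

The following is an instance of the phenomenon behind Talagrand's ellipsoid theorem [14]. We give a direct proof, using Alpert's piecewise polynomial basis [2].

**Lemma A.3.** *There are finite sets $\mathcal G_i\subset\mathcal C$, $i\ge0$, with $\log|\mathcal G_i|\le C2^i$, such that every $G\in\mathcal H$ satisfies*
$$
\sum_{i\ge0}\Big(4^i\min_{\tilde G\in\mathcal G_i}\|G-\tilde G\|\Big)^2\le C.
$$

*Proof.* Let $\chi_1,\chi_2$ be an orthonormal basis of the functions in $L^2[0,1]$ that are affine on each half of the interval and orthogonal to all affine functions. The functions $\Psi_e(t)=\int_0^t(t-s)\chi_e(s)\,ds$ vanish at $0$ and $1$ together with their derivatives. Extend $\chi_e$ and $\Psi_e$ by zero.

The functions $2^{j/2}\chi_e(2^jt-k)$ form an orthonormal basis of the orthogonal complement of the affine functions. Expanding $G''$ and integrating twice gives the uniformly convergent series
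$$
G(t)=p(t)+\sum_{j\ge0}\ \sum_{0\le k<2^j}\ \sum_{e=1}^2c_{jke}\Psi_e(2^jt-k),
$$
where $p$ is a cubic with bounded coefficients. The vector $c_j=(c_{jke})_{k,e}$ has dimension $d_j=2^{j+1}$. The numbers $a_j=2^{3j/2}|c_j|_2$ satisfy $\sum_ja_j^2\le1$.

Let $\beta_i$ be the least integer power of two that is at least $\max\{2^{-i},\sup_ja_j2^{-|i-j|/2}\}$. Then $\sum_i\beta_i^2\le C$, and $\beta_i$ has at most $i+1$ possible values.

For fixed $i$, round the coefficients of $p$ to multiples of $8^{-i}$. Round the coordinates of $c_j$ towards zero to multiples of $\beta_i4^{-i}2^{-|i-j|/2}$. This changes $G$ by at most $C\beta_i4^{-i}$ in the uniform norm. Let $\mathcal G_i$ be the set of all functions so obtained. It remains to count them.

The integer vector $n_j$ that records the rounded $c_j$ satisfies
$$
|n_j|_1\le|n_j|_2^2\le m_j:=2^{4i-3j+2|i-j|}.
$$
In particular, $n_j=0$ for $j>2i$. For positive integers $d,m$, the number of vectors in $\mathbb Z^d$ with $\ell_1$ norm at most $m$ is at most
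$$
2^{d\wedge m}\binom{d+m}{d\wedge m}\le\Big(4e\,\frac{d\vee m}{d\wedge m}\Big)^{d\wedge m}.
$$
For $j\le2i$, we have $d_j\wedge m_j\le2^{i+1-|i-j|}$ and $(d_j\vee m_j)/(d_j\wedge m_j)\le2^{6|i-j|+1}$. Including the choices of $\beta_i$ and of the cubic,
$$
\log|\mathcal G_i|\le C(i+1)+C\sum_j2^{i-|i-j|}(1+|i-j|)\le C2^i.\qquad∎
$$

### A.4. Proof of part (ii)

The case $\alpha=1$ is trivial, so let $1<\alpha\le2$. For $i\ge0$, use (8) with $\varepsilon=2^{-\alpha i}$, and let $\Phi$ be the corresponding map from Lemma A.1. Let $\mathcal N_i$ consist of the functionals
$$
X\mapsto\max\{\Phi(G,X),\Phi(\tilde G,-X)\},\qquad G,\tilde G\in\mathcal G_i.
$$
Then $\log|\mathcal N_i|\le C2^i$. For each $h$ in (7), we choose $h_i\in\mathcal N_i$ and $\varepsilon_i$ with $|h-h_i|\le\varepsilon_i$ on $\mathcal X_\alpha$, as follows.

If $\alpha<2$, the approximation error is at most $2L2^{-\alpha i}+C\kappa4^{-i}$. We take $\varepsilon_i=C2^{-\alpha i}$.

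If $\alpha=2$, then $\kappa=L$ and no averaging of $X$ is needed. By Lemma A.3, the errors are at most $e_i4^{-i}$, where $\sum_ie_i^2\le C$. Let $b_i$ be the least integer power of two that is at least $\max\{2^{-i},\sup_je_j2^{-|i-j|}\}$, and put $\varepsilon_i=b_i4^{-i}$. Then
$$
\sum_ib_i^2\le C,\qquad\varepsilon_{i+1}\le\varepsilon_i/2.\tag{10}
$$
As $h$ varies, $\varepsilon_i$ takes at most $C(i+1)$ values.

Within $\mathcal X_\alpha$, define
$$
A=\{h\le0\},\qquad A_i=\{h_i\le\varepsilon_i\},\qquad E_i=\{|h_i|\le\varepsilon_i\},\qquad\pi_i=P(0<h\le2\varepsilon_i).
$$
We have $A\subset A_i$, $A_i\setminus A\subset E_i$ and $P(A_i\setminus A)\le\pi_i$. By (9), both $\pi_i$ and $P(E_i)$ are at most $C2^{-(\alpha-1)i}$.

Let $\mathcal F_i$ consist of all the functions $\mathbf 1_{E_i}$ and $\mathbf 1_{A_i}-\mathbf 1_{A_{i-1}}$ obtained as $h$ varies, with $A_{-1}=\emptyset$. Then $\log|\mathcal F_i|\le C2^i$. By Bernstein's inequality, for each $f\in\mathcal F_i$ and $z\ge1$, the bound
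$$
|(P_n-P)f|\le z\Big(\sqrt{2^iPf^2/n}+2^i/n\Big)\tag{11}
$$
fails with probability at most $2\exp(-cz2^i)$. A union bound shows that (11) holds for all $i$ and all $f\in\mathcal F_i$ with a single random $z=Z\ge1$ satisfying $\mathbb EZ\le C$.

Choose $m$ with $2^m\le n^{1/\alpha}<2^{m+1}$. We have
$$
|(P_n-P)(A)|\le\sum_{i=0}^m\big|(P_n-P)(\mathbf 1_{A_i}-\mathbf 1_{A_{i-1}})\big|+|(P_n-P)(E_m)|+P(E_m).
$$
For $i\ge1$, the $i$th difference of indicators has second moment at most $\pi_i+\pi_{i-1}$. Hence, simultaneously for all order intervals,
$$
|(P_n-P)(A)|\le CZ\Big(n^{-(1-1/\alpha)}+n^{-1/2}\sum_{i=0}^m\sqrt{2^i\pi_i}\Big).
$$

If $\alpha<2$, the last sum is at most $C2^{(2-\alpha)m/2}\le Cn^{1/\alpha-1/2}$, as required.

If $\alpha=2$, put $\rho_i=\pi_i/\sqrt{\varepsilon_i}$. By (10) and Lemma A.2,
$$
\sum_i\rho_i=\mathbb E\sum_i\varepsilon_i^{-1/2}\mathbf 1\{0<h\le2\varepsilon_i\}\le C\,\mathbb E[h^{-1/2};h>0]\le C.
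$$
Hölder's inequality with exponents $2$, $8$ and $8/3$ now gives
$$
\sum_{i=0}^m\sqrt{2^i\pi_i}=\sum_{i=0}^m\rho_i^{1/2}b_i^{1/4}\le\Big(\sum_i\rho_i\Big)^{1/2}\Big(\sum_ib_i^2\Big)^{1/8}(m+1)^{3/8}\le C(\log n)^{3/8}.
$$
Take the supremum over $A$ and then the expectation. ∎

### A.5. Proof of part (i)

Fix $\eta>0$. By tightness of the law of $(X,X')$, there is a set $\mathcal K$ of probability at least $1-\eta$ on which, after enlarging $L$, we have $\|X\|,\|X'\|\le L$, and on which the derivatives have a common modulus of continuity $\zeta$. We may assume that $\zeta(\tau)\ge L\tau$.

For small $\tau$, averaging over windows of half-width $\tau$ moves each $X\in\mathcal K$ by at most $\varepsilon=\tau\zeta(\tau)$. The result lies in $\mathcal Y_\kappa$ with $\kappa=\zeta(\tau)/\tau$. Lemma A.1(c) gives, for every $h$ in (7),
$$
P(\mathcal K\cap\{|h|\le6\varepsilon\})\le C\sqrt{\kappa\varepsilon}=C\zeta(\tau).
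$$

By Lemma A.1(b) and compactness of $\mathcal H$, there is a finite family of continuous functionals such that every $h$ is within $3\varepsilon$, on $\mathcal K$, of some member $\tilde h$. The corresponding order interval lies between
$$
\mathcal K\cap\{\tilde h\le-3\varepsilon\}\qquad\text{and}\qquad\mathcal K^c\cup\{\tilde h\le3\varepsilon\}.
$$
The probabilities of these two sets differ by at most $\eta+C\zeta(\tau)$. The strong law of large numbers, applied to these finitely many sets, gives $\limsup_n\Delta(P_n,P)\le\eta+C\zeta(\tau)$ almost surely. Let $\tau\to0$ and then $\eta\to0$ along sequences. ∎

## References

[1] M. Ajtai, J. Komlós, G. Tusnády, On optimal matchings, Combinatorica 4 (1984) 259–264.

[2] B.K. Alpert, A class of bases in $L^2$ for the sparse representation of integral operators, SIAM J. Math. Anal. 24 (1993) 246–262.

[3] P. Assouad, Deux remarques sur l'estimation, C. R. Acad. Sci. Paris Sér. I Math. 296 (1983) 1021–1024.

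[4] E.V. Bulinskaya, On the mean number of crossings of a level by a stationary Gaussian process, Theory Probab. Appl. 6 (1961) 435–438.

[5] R.M. Dudley, Uniform Central Limit Theorems, second ed., Cambridge University Press, 2014.

[6] I. Gijbels, S. Nagy, Consistency of non-integrated depths for functional data, J. Multivariate Anal. 140 (2015) 259–282.

[7] G. Glaeser, Racine carrée d'une fonction différentiable, Ann. Inst. Fourier 13 (1963) 203–210.

[8] Q. Han, Set structured global empirical risk minimizers are rate optimal in general dimensions, Ann. Statist. 49 (2021) 2642–2671. Numbering as in arXiv:1905.12823.

[9] J. Kuelbs, J. Zinn, Half-region depth for stochastic processes, J. Multivariate Anal. 142 (2015) 86–105.

[10] T. Leighton, P. Shor, Tight bounds for minimax grid matching with applications to the average case analysis of algorithms, Combinatorica 9 (1989) 161–187.

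[11] S. López-Pintado, J. Romo, On the concept of depth for functional data, J. Amer. Statist. Assoc. 104 (2009) 718–734.

[12] S. López-Pintado, J. Romo, A half-region depth for functional data, Comput. Statist. Data Anal. 55 (2011) 1679–1695.

[13] P.W. Shor, The average-case analysis of some on-line algorithms for bin packing, Combinatorica 6 (1986) 179–200.

[14] M. Talagrand, Matching theorems and empirical discrepancy computations using majorizing measures, J. Amer. Math. Soc. 7 (1994) 455–537.

[15] A.W. van der Vaart, J.A. Wellner, Weak Convergence and Empirical Processes, Springer, 1996.
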